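# A short proof of the consistency of adaptive threshold-based classification of sparse high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pavlenko, Stepanova and Thompson proposed two adaptive classifiers for a sparse normal model with a block-diagonal covariance matrix, one for known and one for estimated covariance. Their main theorems state that the maximum risks of these classifiers tend to zero. We prove both theorems, for the same classifiers and parameter sets, by one elementary argument. We count the selected blocks, show that few of them carry large noise, and apply a normal tail bound conditionally on the training data. The argument also gives a polynomial rate and shows that estimating the covariance matrix need not shrink the region of successful classification. It avoids a step of the original proof that, as we show by example, can fail.

**MSC2020 subject classifications:** Primary 62H30; secondary 62H12.

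**Keywords and phrases:** High-dimensional classification, rare and weak features, block thresholding, Lepski's method.

**Contents**

1. Introduction
2. Model and problem
3. Classification when $\Sigma$ is known
4. Classification when $\Sigma$ is unknown
5. Concluding remarks
6. Proof of Lemmas and Proposition 1

## 1. Introduction

When features far outnumber observations and few of them are informative, a linear classifier works well only after most features have been discarded. This is usually done by thresholding. If the threshold is chosen from the data, the discriminant function is a sum over a random set of dependent terms, and this is the main obstacle to bounding its risk.

For independent features, the limits of classification were described by Ingster et al. [5] and Donoho and Jin [3]. Fan et al. [4] extended the theory to sparse precision matrices, and Moryoussef and Kipnis [7] to many classes. Pavlenko et al. [8] considered independent blocks of correlated features. They selected blocks by Lepski's method [6], in the form used by Butucea and Stepanova [1], and their Theorems 1 and 2 assert that the resulting classifiers have vanishing maximum risk. The other works just cited study different procedures, and we know of no other proof of these two theorems.

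The proof in [8] shows that almost all useful blocks are selected, compares the discriminant function with that of an oracle, and estimates three remainders in each of the two cases. Its lemmas take about sixteen pages. They use noncentral chi-square asymptotics, an expansion of the noncentral $F$ distribution, inverse Wishart moments, and the joint density of three forms in an inverse Wishart matrix.

The proof below needs none of these steps or tools. We compare the conditional mean and variance of the discriminant function with a single quantity, the sum of the selected statistics. One inequality, (3.7), makes this comparison simultaneously for all grid thresholds from the true sparsity level upwards. It therefore does not matter how many useful blocks are missed, or how late Lepski's method stops. The case of unknown covariance follows by conditioning.

Several ingredients come from earlier work. The conditional normal formula for the error of a linear rule is classical. Donoho and Jin [3] combined it with counts of true and false discoveries, and observed that a small fraction of the useful features may suffice. Bounds that are uniform in the threshold are used for higher criticism thresholding in [4] and [7], and [4] handles an estimated precision matrix through a uniform error bound. Our proof that Lepski's method does not stop early is a shortened form of the corresponding argument in [8]. No result of these papers is assumed.

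Section 2 defines the model and the classifiers. Sections 3 and 4 treat known and unknown covariance, and Section 5 contains some comments. The proofs of two lemmas, and of an example that the theorems do not use, are in Section 6.

We write $[\![b]\!]=\{1,\dots,b\}$ and $L=\log b$. The Euclidean norm is $\|\cdot\|$, and $\mathbb I$ denotes an indicator. Positive constants $c,C$ may change from line to line and depend only on the fixed numbers $\theta,\beta,r,\sigma,p_0$ introduced below. All estimates are for sufficiently large $b$. These estimates, including the $o(\cdot)$ terms, are uniform in the mean vector, the covariance and weight matrices, and the block and grid indices.

## 2. Model and problem

We observe independent samples $(X^{(1)}_j)_{j\le n}$ from $\Pi_1=N_p(0,\Sigma)$ and $(X^{(2)}_j)_{j\le n}$ from $\Pi_2=N_p(\mu,\Sigma)$. A further independent vector $X_0$ comes from one of these populations. A classifier $\psi$ chooses $\Pi_1$ if $\psi=1$ and $\Pi_2$ if $\psi=0$. Its risk $\mathcal R(\psi)$ is either the average or the maximum of $\mathbf E_{\Pi_1}(1-\psi)$ and $\mathbf E_{\Pi_2}\psi$.

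Let $p=bp_0$ with $p_0\ge1$ fixed, and let $\Sigma=\mathrm{Diag}(\Sigma_{[1]},\dots,\Sigma_{[b]})$ have positive definite $p_0\times p_0$ blocks. The subscript $[k]$ also marks the $k$th block of a vector. Let $\hat\mu$ be the mean of the second sample, and put
$$
\widehat\Sigma_{[k]}=\frac1{2n-1}\sum_{j=1}^n\Big\{X^{(1)}_{j,[k]}\big(X^{(1)}_{j,[k]}\big)^\top+\big(X^{(2)}_{j,[k]}-\hat\mu_{[k]}\big)\big(X^{(2)}_{j,[k]}-\hat\mu_{[k]}\big)^\top\Big\}.
$$

### 2.1. Asymptotic regime and sparsity assumption

Throughout, $b\to\infty$ and
$$
n/b^\theta\to1,\qquad 0<\theta<1,\qquad (1-\theta)/2<\beta<1-\theta .
$$
Put $\Delta_k^2=\mu_{[k]}^\top\Sigma_{[k]}^{-1}\mu_{[k]}$. The parameter set $\mathbf M_{b,\beta,r}$ consists of the pairs $(\mu,\Sigma)$ for which some set $S\subset[\![b]\!]$ of size $s=\lfloor b^{1-\beta}\rfloor$ satisfies
$$
n\Delta_k^2\ge 2rL\quad(k\in S),\qquad \mu_{[k]}=0\quad(k\notin S).
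$$
The blocks in $S$ are called *useful*. Their strengths may be unequal and arbitrarily large.

### 2.2. Classification rules and regions

The tuning parameters are those of [8]. Let $M/L\to\infty$ and $M/b\to0$, and take an equidistant grid
$$
(1-\theta)/2<\beta_1<\dots<\beta_M<1-\theta
$$
with step $\delta\sim(1-\theta)/(2M)$. (Formula (3.6) of [8] omits the offset that places the grid in this interval.) Let $\epsilon=\epsilon_b>0$ and $\tau=\tau_b$ satisfy
$$
\epsilon\to0,\qquad \epsilon L/\log L\to\infty,\qquad \tau\to\infty,\qquad \tau=o\big(b^{\epsilon/2}L^{1-p_0/2}\big). \tag{2.1}
$$
In particular, $b^\delta\to1$ and $\tau=b^{o(1)}$.

Given a shift $\sigma\ge0$ and symmetric positive definite weight matrices $A=(A_1,\dots,A_b)$, define
$$
T_k=n\,\hat\mu_{[k]}^\top A_k\hat\mu_{[k]},\qquad t_m=(2\beta_m+\epsilon)L,\qquad u_m=t_m+2\sigma L,\qquad v_m=b^{1-\beta_m}/\tau .
$$
Lepski's index is
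$$
\hat m=\max\big\{m\in[\![M]\!]:\ \#\{k:t_j<T_k\le t_m\}\le v_j\ \text{ for all } j\le m\big\}. \tag{2.2}
$$
The count in (2.2) is the Hamming distance between the selectors with thresholds $t_j$ and $t_m$. With $S_m=\{k:T_k>u_m\}$, set
$$
\psi_{A,\sigma}=\mathbb I\Big\{\sum_{k\in S_{\hat m}}\big(X_{0,[k]}-\hat\mu_{[k]}/2\big)^\top A_k\hat\mu_{[k]}\le0\Big\}. \tag{2.3}
$$

Both classifiers in the theorems of [8] have this form.

- The rule $\tilde\psi_b$, given by (2.3), (3.4) and (3.14) there, has $A_k=\Sigma_{[k]}^{-1}$ and $\sigma=0$.
- The rule $\hat\psi_b$, given by (2.4), (4.1) and (4.5) there, has $\sigma=\theta/2$ and weights
$$
\hat A_k=\frac{2n-p_0}{2n-1}\,\widehat\Sigma_{[k]}^{-1}.
$$
Here $T_k$ is $p_0$ times the $F$ statistic of [8], and the scalar factor does not affect the sign in (2.3).

For $\beta$ in the range fixed above, the regions of interest are
$$
\mathcal D_1(\theta)=\{(\beta,r):\beta<r<4\},\qquad \mathcal D_1^0(\theta)=\{(\beta,r):\beta+\theta/2<r<4\}.
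$$

## 3. Classification when $\Sigma$ is known

In this section $r>\beta+\sigma$, the matrices $A_k$ are nonrandom, and
$$
\text{all eigenvalues of }\ \Sigma_{[k]}^{1/2}A_k\Sigma_{[k]}^{1/2},\ k\in[\![b]\!],\ \text{ lie in }[1-1/L,\ 1+1/L]. \tag{3.1}
$$
This includes $A_k=\Sigma_{[k]}^{-1}$. The tolerance $1/L$ will be used in Section 4.

### 3.1. Some useful statistics

Put
$$
a_k=\sqrt n\,A_k^{1/2}\mu_{[k]},\qquad Z_k=\sqrt n\,A_k^{1/2}(\hat\mu_{[k]}-\mu_{[k]}),
$$
so that $T_k=\|a_k+Z_k\|^2$. The $Z_k$ are independent centred normal vectors. Their covariance matrices $A_k^{1/2}\Sigma_{[k]}A_k^{1/2}$ have the eigenvalues in (3.1), so $\|Z_k\|^2$ is stochastically at most $(1+1/L)\chi^2_{p_0}$. Integration of the chi-square density gives $\mathbf P(\chi^2_{p_0}>x)\le Cx^{p_0/2-1}e^{-x/2}$ for $x\ge1$. Since $x/(1+1/L)\ge x-5$ for $0\le x\le5L$, we obtain
$$
\mathbf P(\|Z_k\|^2>x)\le Cx^{p_0/2-1}e^{-x/2},\qquad 2\le x\le 5L. \tag{3.2}
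$$

The ends of the grid tend to $(1-\theta)/2$ and $1-\theta$, so there is an index $m_0$ with $\beta_{m_0}<\beta\le\beta_{m_0}+\delta$. Fix $\gamma\in(0,1)$ such that $(1+\gamma)(\beta+\sigma)<(1-\gamma)r$. By (3.1), useful blocks have $\|a_k\|^2\ge2r(L-1)$, and hence
$$
(1+\gamma)u_{m_0}\le(1-\gamma)\|a_k\|^2,\qquad k\in S. \tag{3.3}
$$

Call block $k$ *noisy* if $\|Z_k\|^2>u_{m_0}$. The following lemma says that many blocks are selected and that few of these are noisy.

**Lemma 1.** *With probability at least $1-1/b$, all of the following hold:*

1. *$\max_k\|Z_k\|^2\le5L$;*
2. *$\hat m\ge m_0$;*
3. *for every $m\ge m_0$, the set $S_m$ contains at least $c\,b^{1-\beta_m}$ blocks, of which at most $v_m$ are noisy.*

The proof is in Section 6.

### 3.2. Classification rule in the region $\mathcal D_1(\theta)$

**Theorem 1.** *Let $\sigma\ge0$ and $r>\beta+\sigma$. There is $c>0$ such that, for all large $b$,*
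$$
\mathcal R(\psi_{A,\sigma})\le b^{-c}
$$
*for every $(\mu,\Sigma)\in\mathbf M_{b,\beta,r}$ and every nonrandom $A$ satisfying (3.1). In particular, for all $(\beta,r)\in\mathcal D_1(\theta)$,*
$$
\lim_{b\to\infty}\ \sup_{(\mu,\Sigma)\in\mathbf M_{b,\beta,r}}\mathcal R(\tilde\psi_b)=0 .
$$

*Proof.* Condition on training data for which the conclusions of Lemma 1 hold. Write $m=\hat m$ and
$$
Q=\sum_{k\in S_m}T_k,\qquad D=\sum_{k\in S_m}\big(\|a_k\|^2-\|Z_k\|^2\big).
$$
Each term of $Q$ exceeds $u_m\ge(1-\theta)L$, so $Q\ge cLb^{1-\beta_m}$. Since $b^{1-\beta_m}=\tau v_m$ and $b^{1-\beta_m}\ge b^\theta$, this gives
$$
Q\ge c\tau Lv_m,\qquad Q\ge cnL. \tag{3.4}
$$

The sum in (2.3), multiplied by $n$, equals
$$
U=\sqrt n\sum_{k\in S_m}\big(A_k^{1/2}X_{0,[k]}\big)^\top(a_k+Z_k)-Q/2. \tag{3.5}
$$
The vectors $A_k^{1/2}X_{0,[k]}$ are independent and normal, and the eigenvalues of their covariance matrices are at most $2$. Their means are $0$ under $\Pi_1$ and $a_k/\sqrt n$ under $\Pi_2$. By the identity $2a^\top(a+z)-\|a+z\|^2=\|a\|^2-\|z\|^2$, the variable $U$ is therefore conditionally normal with
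$$
\mathbf E_{\Pi_1}U=-Q/2,\qquad \mathbf E_{\Pi_2}U=D/2,\qquad \mathbf{Var}\,U\le2nQ. \tag{3.6}
$$

It remains to compare $D$ with $Q$. Since $T_k\le2\|a_k\|^2+2\|Z_k\|^2$,
$$
\|a_k\|^2-\|Z_k\|^2-\frac\gamma2T_k\ \ge\ (1-\gamma)\|a_k\|^2-(1+\gamma)\|Z_k\|^2. \tag{3.7}
$$
A block $k\in S_m$ that is not noisy must be useful, for otherwise $\|Z_k\|^2=T_k>u_m\ge u_{m_0}$. For such a block, the right side of (3.7) is nonnegative by (3.3). For each of the at most $v_m$ noisy blocks in $S_m$, it is at least $-10L$. Summing, and using (3.4) and $\tau\to\infty$, we get
$$
D\ge\gamma Q/2-10Lv_m\ge\gamma Q/4 .
$$

Thus, under either population, an error requires $U$ to deviate from its mean by at least $\gamma Q/8$ in a given direction. By (3.6) and (3.4), the conditional probability of this is at most
$$
\exp\Big(-\frac{(\gamma Q/8)^2}{4nQ}\Big)=\exp\Big(-\frac{\gamma^2Q}{256\,n}\Big)\le b^{-c}.
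$$
Adding the exceptional probability $1/b$ and decreasing $c$ completes the proof. □

## 4. Classification when $\Sigma$ is unknown

### 4.1. Classification rule in the region $\mathcal D_1^0(\theta)$

We need one estimate for $\widehat\Sigma$, also proved in Section 6.

**Lemma 2.** *The matrices $\hat A_k$ satisfy (3.1) with probability at least $1-1/b$.*

**Theorem 2.** *Let $\sigma\ge0$ and $r>\beta+\sigma$. There is $c>0$ such that, for all large $b$,*
$$
\sup_{(\mu,\Sigma)\in\mathbf M_{b,\beta,r}}\mathcal R(\psi_{\hat A,\sigma})\le b^{-c}.
$$
*In particular, for all $(\beta,r)\in\mathcal D_1^0(\theta)$,*
$$
\lim_{b\to\infty}\ \sup_{(\mu,\Sigma)\in\mathbf M_{b,\beta,r}}\mathcal R(\hat\psi_b)=0 .
$$

*Proof.* The mean of a normal sample is independent of the residuals, so $\hat A$ is independent of $(\hat\mu,X_0)$. Condition on $\hat A$ and apply Theorem 1 whenever (3.1) holds. By Lemma 2, each error probability is at most $b^{-c}+1/b$. Decreasing $c$ gives the first assertion, and $\sigma=\theta/2$ gives the second. □

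**Remark 1.** The proof also covers unequal block sizes $p_k\le\bar p$, as in Remarks 1 and 2 of [8]. Replace $p_0$ by $\bar p$ in (2.1) and (3.2). For known $\Sigma$, nothing else changes. For unknown $\Sigma$, take $A_k=\widehat\Sigma_{[k]}^{-1}$ and absorb the factors $(2n-p_k)/(2n-1)$ into the thresholds applied to $T_k$. This raises them by $O(L/n)$, which changes only the constants in the bounds for $\mathbf EH$ and $\mathbf EN_m$ in Section 6.

### 4.2. Useful blocks discarded by the rule

Let $S'$ be the set of useful blocks discarded by $\hat\psi_b$, and put
$$
\hat V_k=(X_{0,[k]}-\hat\mu_{[k]}/2)^\top\widehat\Sigma_{[k]}^{-1}\hat\mu_{[k]}.
$$
Relation (4.10) in Lemma 3 of [8] asserts that $\sum_{k\in S'}\hat V_k=o_{\mathbf P}(b^{1-\beta-\theta}L)$ under $\Pi_2$. Its proof replaces $\beta_{\hat m}$ by $\beta_{m_0}$ after formula (7.37) there. That replacement needs an upper bound on $\hat m$, whereas only a lower bound is established. The relation can in fact fail.

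**Proposition 1.** *Let $\theta=1/2$, $(\beta,r)=(0.3,\,0.56)\in\mathcal D_1^0(\theta)$, and $n\Delta_k^2=2rL$ for all $k\in S$. Then $|S'|/s\to1$ in probability and, under $\Pi_2$,*
$$
\sum_{k\in S'}\hat V_k=(r+o_{\mathbf P}(1))\,b^{1-\beta-\theta}L .
$$

In this example $\hat\psi_b$ discards almost all useful blocks. By Theorem 2, its risk still tends to zero.

## 5. Concluding remarks

Theorems 1 and 2 contain the theorems with the same numbers in [8], and their proof has two further consequences.

First, Theorem 2 with $\sigma=0$ gives successful classification throughout $\mathcal D_1(\theta)$ when $\Sigma$ is unknown. The higher threshold and the smaller region $\mathcal D_1^0(\theta)$ are therefore not forced by the estimation of $\Sigma$.

Second, the only property of Lepski's index that we used is $\hat m\ge m_0$. Both theorems remain true with the nonrandom index $M$ in its place. Thus the single threshold $t_M\sim2(1-\theta)\log b$ succeeds for all $(\beta,r)\in\mathcal D_1(\theta)$.

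We make no claim about the region $r\le\beta$, which is studied numerically in [8].

## 6. Proof of Lemmas and Proposition 1

**Proof of Lemma 1.** We use the following form of Chernoff's bound [2].

**Fact 1.** *If $N$ is a sum of independent indicators, then with probability at least $1-2b^{-2}$,*
$$
\tfrac12\mathbf EN-2L\le N\le2\,\mathbf EN+2L .
$$

Indeed, $\mathbf Ee^{\pm N}\le\exp\{(e^{\pm1}-1)\mathbf EN\}$. Apply Markov's inequality, noting that $e-1<2$ and $1-e^{-1}>1/2$.

We estimate the expectations of four kinds of counts.

*Useless blocks above a threshold.* Let $F_m=\#\{k\notin S:T_k>t_m\}$ for $m\in[\![M]\!]$. By (3.2) and (2.1), for every $k$,
$$
\mathbf P(\|Z_k\|^2>t_m)\le CL^{p_0/2-1}b^{-\beta_m-\epsilon/2}=o(v_m/b). \tag{6.1}
$$
Hence $\mathbf EF_m=o(v_m)$.

*Noisy useful blocks.* Let $G$ be their number. Since $u_{m_0}\ge t_{m_0}$ and $\beta+\beta_{m_0}>1-\theta>\beta_M$, relation (6.1) gives
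$$
\mathbf EG=o\big(b^{1-\beta-\beta_{m_0}}/\tau\big)=o(v_M).
$$

*Useful blocks below $t_{m_0}$.* Let $H=\#\{k\in S:T_k\le t_{m_0}\}$. By (3.3), such a block has
$$
\|Z_k\|\ge\big(1-\sqrt{1-\gamma}\big)\|a_k\|\ge c\sqrt L .
$$
Therefore (3.2) gives $\mathbf EH\le sb^{-c}$. This is $o(v_{m_0})$, because $v_{m_0}\ge s/\tau$ and $\tau=b^{o(1)}$.

*Selected useful blocks.* Let $N_m=|S\cap S_m|$ for $m\ge m_0$. Since $\beta_m<2\beta_{m_0}$, we have $u_m-u_{m_0}=2(\beta_m-\beta_{m_0})L\le u_{m_0}$. So, by (3.3), for $k\in S$,
$$
\sqrt{u_m}-\|a_k\|\le\sqrt{u_m}-\sqrt{u_{m_0}}\le\frac{u_m-u_{m_0}}{2\sqrt{u_{m_0}}}\le\frac12\sqrt{u_m-u_{m_0}}=:y .
$$
The variable $\zeta=a_k^\top Z_k/\|a_k\|$ is centred normal with variance in $[1/2,2]$, so its density at $x$ is at least $ce^{-x^2}$. Moreover, $\sqrt{T_k}\ge\|a_k\|+\zeta$ and $(y+1)^2\le2y^2+2$. Consequently,
$$
\mathbf P(T_k>u_m)\ge\mathbf P(y<\zeta<y+1)\ge ce^{-2y^2}=c\,b^{\beta_{m_0}-\beta_m}.
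$$
As $\beta-\beta_{m_0}\le\delta$ and $b^\delta\to1$, it follows that $\mathbf EN_m\ge c\,b^{1-\beta_m}$.

Now apply Fact 1 to all these counts. There are at most $2M+2=o(b)$ of them. The terms $2L$ are negligible, because $v_1\ge\dots\ge v_M\ge b^\theta/\tau$. Thus, outside an event of probability $o(1/b)$,
$$
F_m\le \frac{v_m}2\ \ (m\in[\![M]\!]),\qquad G\le \frac{v_M}2,\qquad H\le \frac{v_{m_0}}2,\qquad N_m\ge c\,b^{1-\beta_m}\ \ (m\ge m_0). \tag{6.2}
$$

For $j\le m_0$ we then have $\#\{k:t_j<T_k\le t_{m_0}\}\le F_j+H\le v_j$, which proves assertion 2. For $m\ge m_0$, the set $S_m$ has at least $N_m$ elements, of which at most $F_m+G\le v_m$ are noisy. This proves assertion 3. Finally, by (3.2) and a union bound, assertion 1 fails with probability at most $b^{-3/2+o(1)}$. □

**Proof of Lemma 2.** The matrix $(2n-1)\widehat\Sigma_{[k]}$ is Wishart with $2n-1$ degrees of freedom and scale $\Sigma_{[k]}$ (see Section 8b of Rao [9]). That is, $B_k=\Sigma_{[k]}^{-1/2}\widehat\Sigma_{[k]}\Sigma_{[k]}^{-1/2}$ is distributed as the average of $2n-1$ independent copies of $gg^\top$, where $g\sim N_{p_0}(0,I)$.

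Each entry $\eta$ of $gg^\top-I$ is centred and has a finite moment generating function near zero. Hence $\mathbf Ee^{\lambda\eta}\le e^{C\lambda^2}$ for small $|\lambda|$. Markov's inequality with $\lambda=\pm n^{-1/3}/(2C)$ and a union bound give
$$
\mathbf P\Big(\max_{k,i,j}\big|(B_k-I)_{ij}\big|>n^{-1/3}\Big)\le2bp_0^2\exp(-cn^{1/3})\le1/b .
$$
Outside this event, all eigenvalues of
$$
\Sigma_{[k]}^{1/2}\hat A_k\Sigma_{[k]}^{1/2}=\frac{2n-p_0}{2n-1}\,B_k^{-1}
$$
are within $Cn^{-1/3}\le1/L$ of $1$. □

**Proof of Proposition 1.** By Lemma 2 and independence, we may condition on a value of $\hat A$ satisfying (3.1). Then $\|a_k\|^2=(1.12+o(1))L$ for $k\in S$.

Let $m_1$ be the last index with $\beta_{m_1}\le0.32$. Since $(\sqrt{1.12}-\sqrt{0.64})^2>0.066$, a useful block with $T_k\le t_{m_1}$ has $\|Z_k\|^2>0.066L$. By (3.2), the expected number of such blocks is at most $b^{0.67}$, whereas $v_{m_1}\ge b^{0.68}/\tau$. With probability tending to one, their number is thus at most $v_{m_1}/2$. Together with the bounds on $F_j$ in (6.2), this gives $\hat m\ge m_1$.

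Next, $u_{m_1}=(1.14+o(1))L$, so (3.2) yields $\mathbf P(T_k>u_{m_1})=o(1)$ for $k\in S$. By Markov's inequality, $|S'|/s\to1$ in probability.

Finally, repeat the computation (3.5)–(3.6) with $S'$ in place of $S_m$, and note that $\sum_{k\in S}\|Z_k\|^2=O_{\mathbf P}(s)$. Given the training data, under $\Pi_2$ the variable $n\frac{2n-p_0}{2n-1}\sum_{k\in S'}\hat V_k$ has mean
$$
\frac12\sum_{k\in S'}\big(\|a_k\|^2-\|Z_k\|^2\big)=(r+o_{\mathbf P}(1))\,sL
$$
and variance $O_{\mathbf P}(nsL)=o_{\mathbf P}(s^2L^2)$. Chebyshev's inequality and division by $n$ give the second assertion. □

## References

[1] Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics* **11** 2321–2357.

[2] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics* **23** 493–507.

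[3] Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A* **367** 4449–4470.

[4] Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *The Annals of Statistics* **41** 2537–2571.

[5] Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Philosophical Transactions of the Royal Society A* **367** 4427–4448.

[6] Lepski, O. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35** 454–466.

[7] Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

[8] Pavlenko, T., Stepanova, N. and Thompson, L. (2022). Adaptive threshold-based classification of sparse high-dimensional data. *Electronic Journal of Statistics* **16** 1952–1996.

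[9] Rao, C. R. (1973). *Linear Statistical Inference and Its Applications*. Wiley, New York.
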